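# The Exact False Positive Rate of Provable Decision Rules for Out-of-Distribution Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector needs a rule that turns scores into decisions. The generalized Benjamini–Hochberg (g-BH) procedure is such a rule. It controls the false discovery rate (FDR) under independence or positive dependence. Its false positive rate (FPR) is known up to constants, for independent exact p-values in a sparse generalized Gaussian model. We remove independence from this bound and compute the exact worst case over all joint distributions. For independent log-concave noise, we then determine, to a factor $1+o(1)$, the smallest FPR of any rule that controls FDR. The BH procedure attains it only above an explicit signal strength. An augmented g-BH procedure attains it at every fixed level, without knowing the model parameters, while controlling FDR under arbitrary dependence. Finally, we find the exact FPR exponent of BH with a small calibrated set. BH can then lose a power of the test size, and augmentation removes the loss.

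## 1. Introduction

A deployed classifier meets inputs unlike its in-distribution (ID) training data, and it should flag them instead of labelling them. Most work on this task designs a score function. Ma et al. (2024) studied the step that follows: deciding which scores to flag. They treat the $n$ test examples as $n$ hypotheses and propose the g-BH procedure. Their Theorem 3.6 controls its FDR for independent or positively dependent p-values. Their Theorem 4.2 shows that its expected FPR decays polynomially in $n$.

Several things are known about this rate. Rabinovich et al. (2020) obtained it for the BH procedure and showed that threshold rules can improve it only by a constant. Abraham et al. (2024) treat all rules. They give the sharp combined risk at the boundary where errors do not vanish, and rates for stronger signals. Nie & Wu (2023) find the exact tradeoff when the distributions and the OOD proportion stay fixed. To our knowledge, the leading constant of the vanishing FPR under an FDR constraint has not been determined. These rate bounds also assume independent exact p-values, whereas a detector uses empirical p-values that share one calibrated set. This leaves the following question.

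> *What is the smallest FPR compatible with FDR control, and can it be reached without trusting independence or knowing the ID distribution?*

Our contributions are as follows.

(1) We give a finite-sample FPR bound for g-BH that holds under every joint distribution and is attained. It yields the rate of Ma et al. (2024) with no independence, no minimum test size and no upper limit on the signal.

(2) We find the exact asymptotic FPR of g-BH and a lower bound for all FDR-controlling rules. An augmented g-BH procedure matches the lower bound, constant included, and controls FDR under arbitrary dependence.

(3) We determine how the FPR exponent of BH depends on the size of the calibrated set. In a range where every g-BH procedure is polynomially suboptimal, augmentation keeps the optimal order.

Section 2 fixes notation, Section 3 introduces the augmented procedure, and Section 4 states the FPR results. Appendix A discusses related work. Appendices B and C contain the proofs, and Appendix D lists the known results they use.

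## 2. Preliminaries

### 2.1. Background

Each test example $i\in[n]$ has a statistic $T_i$, such as its negated score, and large values suggest OOD. Let $\mathcal N_0$ and $\mathcal N_1$ index the ID and OOD examples. Put $n_1=|\mathcal N_1|$ and $\pi=n_1/n$. A decision rule outputs the set $\mathcal R$ of examples it declares OOD, or *rejects*. With ID as the positive class,

$$\mathrm{FDP}(\mathcal R)=\frac{|\mathcal R\cap\mathcal N_0|}{\max\{|\mathcal R|,1\}},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{FPR}=\frac{|\mathcal N_1\setminus\mathcal R|}{n_1}.$$

In multiple testing, $\mathbb E[\mathrm{FPR}]$ is called the false negative rate.

ID statistics have a continuous survival function $\Psi$. The *exact* p-values are $P_i=\Psi(T_i)$. Given $m$ i.i.d. ID statistics independent of the test set (the calibrated set), the *empirical* p-values are

$$\frac{1+|\{l\in[m]:T_l^{cal}\ge T_i\}|}{m+1}.$$

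We write $p_i$ for whichever p-values the rule uses. Both kinds are *valid*, meaning that $\mathbb P(p_i\le t)\le t$ for $i\in\mathcal N_0$.

### 2.2. g-BH Procedure

Consider differentiable functions $f$ on $(0,1)$ with $f(0+)=0$, extended to the endpoints by their limits. The class $\mathcal F_1$ requires $f'>0$ and $\int_0^1 1/f\le1$. The class $\mathcal F_2$ requires $f'\ge1$.

**Definition 2.1** (g-BH; Ma et al., 2024). Let $f\in\mathcal F_1\cup\mathcal F_2$ and $\alpha\in(0,1)$. Put $\tau_k=f^{-1}(\alpha k/n)$ and $N(t)=|\{i:p_i\le t\}|$. The procedure rejects $\mathcal R=\{i:p_i\le\tau_R\}$, where
$$R=\max\{k\in[n]:N(\tau_k)\ge k\}.$$
It rejects nothing if no such $k$ exists, and we then set $R=0$.

We have $|\mathcal R|=R$, and $f(x)=x$ gives the BH procedure. For $f\in\mathcal F_1$, the inequality $x/f(x)\le\int_0^x1/f$ shows that $f(x)\ge x$ and that $f(x)/x\to\infty$ as $x\to0$. For $f\in\mathcal F_2$, also $f(x)\ge x$. Hence $\tau_k\le\alpha k/n$, and every g-BH procedure rejects a subset of what BH rejects.

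## 3. Augmented g-BH Procedure

We spend part of the level on a cautious pilot run and the rest on enlarging its output. Enlarging by a proportion is the augmentation device of van der Laan et al. (2004). Randomizing between two rejection sets to lower the miss rate is taken from Nie & Wu (2023). Our contribution is the tuning and the optimality proved in Section 4.

**Definition 3.1** (Augmentation). Let $0<\alpha_0<\alpha<1$, and let $\mathcal R_0$ be a pilot rejection set of size $K$. Let $u\in[0,\alpha-\alpha_0]$ depend on the data in any way. Form $\mathcal R_1$ by adding to $\mathcal R_0$ the examples with the largest remaining statistics, until
$$|\mathcal R_1|=\min\{n,\lfloor K/(1-u)\rfloor\}.$$
Using independent randomness, output $[n]$ with probability $q=(\alpha-\alpha_0-u)/(1-u)$, and output $\mathcal R_1$ otherwise.

**Theorem 3.2.** *If the pilot has FDR at most $\alpha_0$, the augmented rule has FDR at most $\alpha$. In particular, Algorithm 1 controls FDR at level $\alpha$ for valid p-values with arbitrary dependence.*

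The proof is in Appendix B.1. Below, $C_n=\sum_{k\le n}1/k$ and $T_{(1)}\ge\dots\ge T_{(n)}$.

**Algorithm 1** ag-BH

1. **Input:** statistics $T_i$ and p-values $p_i$ for $n\ge3$ examples, and a level $\alpha$.
2. Run g-BH with $f(x)=C_nx$ at level $\alpha_0=\alpha/\log n$. Call its output $\mathcal R_0$ and put $K=|\mathcal R_0|$.
3. Put $z_0=T_{(\lceil K/2\rceil)}$, $z_1=T_{(2K)}$ and $z_2=T_{(\lceil\sqrt{nK}\rceil)}$. If these exist and $z_0>z_1>z_2>0$, set
$$\hat\lambda=\frac{\log2}{\log(z_1/z_2)},\qquad \hat\kappa=(z_0/z_1-1)^{\hat\lambda-1}.$$
Otherwise set $\hat\kappa=1$.
4. **Output:** the augmentation of $\mathcal R_0$ with $u=\min\{\alpha-\alpha_0,\hat\kappa\}$.

The *deterministic version* skips step 3 and takes $u=\alpha-\alpha_0$, so that $q=0$.

## 4. FPR Control of g-BH and ag-BH Procedures

### 4.1. Analytical Framework

We use the location model of Ma et al. (2024). Fix $\lambda>1$ and $r>0$, and let $\xi$ have survival function $\Psi$. Marginally,

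$$T_i\sim\xi\ \ (i\in\mathcal N_0),\qquad T_i\sim\mu+\xi\ \ (i\in\mathcal N_1),\qquad \mu=(\lambda r\log n)^{1/\lambda}.\tag{1}$$

For an OOD example, let $h(t)=\mathbb P(P_i>t)$. For $x>0$, define
$$D(x)=\big(r^{1/\lambda}-x^{1/\lambda}\big)_+^{\lambda},\qquad \kappa(x)=-D'(x)=\big((r/x)^{1/\lambda}-1\big)_+^{\lambda-1}.$$
Since $\kappa(\cdot)$ is nonincreasing, $D$ is convex.

Write $\alpha\pi=n^{-b_n}$. Theorem 4.2 of Ma et al. (2024) bounds $\mathbb E[\mathrm{FPR}]$ by a constant times $n^{-D(b_n)}$. It assumes independent statistics, exact p-values, $r<1$, large $n$, and tails of order $e^{-|x|^\lambda/\lambda}$. Its proof takes $f(x)\le9x$.

Tails specified only up to constants cannot determine a leading constant. Our exact asymptotics therefore use the following class.

**Definition 4.1** (Regular noise). The noise is *regular* if its density $g$ is positive, even and log-concave, and $g(x)/\Psi(x)\sim x^{\lambda-1}$ as $x\to\infty$.

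This class contains the Gaussian and every density proportional to $e^{-|x|^\lambda/\lambda}$. It also contains members of the family of Ma et al. (2024) of every degree.

**Condition (R).** Model (1) holds with fixed regular noise. As $n\to\infty$, we have $\pi=n^{-\beta+o(1)}$ and $\alpha=n^{-\zeta+o(1)}$, with $\alpha$ bounded away from $1$. The constants satisfy $\beta>0$, $\zeta\ge0$ and $b:=\beta+\zeta<\min\{1,r\}$.

A fixed level has $\zeta=0$. Under (R), we write
$$\kappa=\kappa(b)>0,\qquad t_n=\frac{\alpha\pi}{1-\alpha},\qquad h_n=h(t_n)=\Psi\big(\mu-\Psi^{-1}(t_n)\big).$$
By Lemma B.1, $h_n=n^{-D(b)+o(1)}$.

### 4.2. Upper Bound of the FPR Expectation under Arbitrary Dependence

Our first result needs no model and covers empirical p-values.

**Theorem 4.2.** *Let $H(t)=n_1^{-1}\sum_{i\in\mathcal N_1}\mathbb P(p_i>t)$. Under every joint distribution, g-BH satisfies*
$$\mathbb E[\mathrm{FPR}]\le B:=\min_{1\le k\le n_1}\frac{n_1H(\tau_k)}{n_1-k+1}.$$
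*If $B\le1-\alpha$, equality holds for some joint distribution in which every ID p-value is uniform and every OOD p-value has survival function $H$.*

**Corollary 4.3.** *Use exact p-values in model (1), with arbitrary dependence.*

*(1) Suppose that $\max\{\mathbb P(\xi\ge x),\mathbb P(\xi\le-x)\}\le Ae^{-x^\lambda/\lambda}$ for all $x\ge0$, where $A\ge1$, and that $f(x)\le cx$. Then for all $n\ge2$, $r>0$ and $\alpha\in(0,1)$,*
$$\mathbb E[\mathrm{FPR}_{g\text{-}BH}]\le2A\,(2cA)^{\kappa(b_n)}\,n^{-D(b_n)}.$$

*(2) Under (R), the maximum of $\mathbb E[\mathrm{FPR}_{BH}]$ over all joint distributions with marginals (1) is*
$$(1+o(1))\,\frac{(1+\kappa)^{1+\kappa}}{\kappa^\kappa(1-\alpha)^\kappa}\,h_n.$$

The proofs are in Appendices B.2 and B.3. Every noise allowed by Ma et al. (2024) satisfies the tail condition for some $A$. Thus their rate holds under any dependence, and so does their conclusion that the FPR tends to zero in probability.

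### 4.3. The Optimal FPR Expectation

Define
$$\Theta(\alpha,\kappa)=\begin{cases}1,&\alpha\le\kappa,\\[2pt] \left(\dfrac\alpha\kappa\right)^{\kappa}\left(\dfrac{1-\alpha}{1-\kappa}\right)^{1-\kappa},&\alpha>\kappa.\end{cases}$$
In the second case, $-\log\Theta$ is the Kullback–Leibler divergence $\mathrm{KL}(\mathrm{Ber}(\kappa)\,\|\,\mathrm{Ber}(\alpha))$, so $1-\alpha<\Theta<1$. Our main theorem follows.

**Theorem 4.4.** *Assume (R) and independent statistics. Let the p-values be exact, or empirical with $m\alpha\pi/\log^3n\to\infty$.*

*(1) Fix $f\in\mathcal F_1\cup\mathcal F_2$ with $f(x)/x\to c$ as $x\to0$. If $c<\infty$, then*
$$\mathbb E[\mathrm{FPR}_{g\text{-}BH}]=(1+o(1))\Big(\frac{c-\alpha}{1-\alpha}\Big)^\kappa h_n.$$
*If $c=\infty$, as it is for every $f\in\mathcal F_1$, then $\mathbb E[\mathrm{FPR}_{g\text{-}BH}]/h_n\to\infty$.*

*(2) Place the OOD examples uniformly at random in the test set. Consider any rule, possibly randomized and depending on $g$, $\mu$ and $n_1$. If its FDR is at most $\alpha$ when there are $n_1-1$ OOD examples, then with $n_1$ OOD examples,*
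$$\mathbb E[\mathrm{FPR}]\ge(1-o(1))\,\Theta(\alpha,\kappa)\,h_n.$$

*(3) If $\zeta<D(b)$, and in particular for every fixed $\alpha$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{FPR}_{ag\text{-}BH}]=(1+o(1))\,\Theta(\alpha,\kappa)\,h_n.$$
*Its deterministic version satisfies $\mathbb E[\mathrm{FPR}]\le(1+o(1))h_n$.*

The proof is in Appendix B.4. Consider all rules that control FDR at level $\alpha$ in the independent model, for every OOD set. Let $\mathrm{FPR}_n^*$ be the infimum, over these rules, of the largest $\mathbb E[\mathrm{FPR}]$ over OOD sets of size $n_1$.

**Corollary 4.5.** *Under (R), $\mathrm{FPR}_n^*\sim\Theta(\alpha,\kappa)h_n$. For fixed $\alpha$, BH with exact p-values attains this value asymptotically if and only if*
$$r\ge\beta\big(1+\alpha^{1/(\lambda-1)}\big)^\lambda.$$

The proof is in Appendix B.5. For Gaussian noise, the condition reads $r\ge(1+\alpha)^2\beta$.

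FDR control under arbitrary dependence therefore costs nothing, to first order, when the data are in fact independent. Algorithm 1 matches the best rule that knows the model and relies on independence.

The randomized step gains at most a factor $1-\alpha$, and it occasionally rejects everything. It serves to show that the lower bound is exact. The deterministic version already matches BH.

### 4.4. FPR with a Small Calibrated Set

The smallest empirical p-value is $1/(m+1)$, so the natural scale of $m$ is $1/(\alpha\pi)$ (Mary & Roquain, 2022). At this scale, the FPR exponent of BH is a step function of $m$.

**Theorem 4.6.** *Assume (R) with fixed $\alpha$, independent statistics and empirical p-values. Suppose that $(m+1)\alpha\pi\to\nu\in(j,j+1)$ for an integer $j\ge1$.*

*(1) BH has $\mathbb E[\mathrm{FPR}]=n^{-D_j+o(1)}$, where*
$$D_j=\min_{\beta\le x\le r}\{D(x)+j(x-\beta)\}.$$
*No g-BH procedure does better. If $j\ge\kappa$, then $D_j=D(\beta)$. If $j<\kappa$, then*
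$$D_j=jr\big(1+j^{1/(\lambda-1)}\big)^{1-\lambda}-j\beta<D(\beta).$$

*(2) Take BH at a fixed level $\alpha_0\in(\alpha/\nu,\alpha)$ as the pilot, and augment it with $u=\alpha-\alpha_0$. This deterministic rule has FDR at most $\alpha$ and attains the optimal order $\mathbb E[\mathrm{FPR}]=O(h_n)$.*

The proof is in Appendix B.6. For example, take Gaussian noise, $\beta=0.1$, $r=0.9$ and $j=1$. The expected FPR is $n^{-0.35+o(1)}$ for BH and $n^{-0.4+o(1)}$ after augmentation.

## 5. Conclusion

We computed the worst-case FPR of g-BH over all dependence structures, and the exact first-order FPR limit under FDR control. An augmented g-BH procedure reaches this limit with empirical p-values while controlling FDR under arbitrary dependence.

The optimality statements are asymptotic and assume independent regular noise. Under arbitrary dependence with exact p-values, Corollary 4.3(1) applies to the pilot of Algorithm 1 with $c=C_n\log n$. The algorithm then keeps the rate $n^{-D(b_n)}$ up to a power of $\log n$. We have not evaluated it on OOD benchmarks.

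## A. Related Work

**FPR bounds.** Arias-Castro & Chen (2017) identified $r>\beta$ as the range where both error rates can vanish. The closest results to Theorem 4.4 are those of Rabinovich et al. (2020), Abraham et al. (2024) and Nie & Wu (2023), described in Section 1. Nie and Wu show that the optimal tradeoff in a fixed two-group model is a greatest convex minorant. Our factor $\Theta$ comes from the same convexification. Their theorem has an additive $o(1)$ error, whereas we need an error of $o(h_n)$ with $h_n$ polynomially small. Theorem 4.2 adapts the counting argument behind the order-statistic bound of Rüger (1978) to the missed fraction.

**FDR control.** Finner & Roters (2001) observed that sure discoveries leave room for additional rejections. Xu et al. (2025) and Ramdas (2026) enlarge existing FDR procedures through e-values. The anchored BH procedure of Ramdas uses slack proportional to $\pi$, which vanishes in the sparse regime studied here.

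**Calibrated sets.** Bates et al. (2023) and Mary & Roquain (2022) prove FDR control for BH with empirical p-values. The effect of $m$ is studied by Mary & Roquain (2022), Gazin (2024), Ma et al. (2025) and Choi (2026). We are not aware of an earlier derivation of the exponents $D_j$.

## B. Proofs of the Main Results

### B.1. Proof of Theorem 3.2

Since $K\ge(1-u)|\mathcal R_1|$, we have $|\mathcal R_1\setminus\mathcal R_0|\le u|\mathcal R_1|$. Hence $\mathrm{FDP}(\mathcal R_1)\le\mathrm{FDP}(\mathcal R_0)+u$. Given the data, the expected FDP of the output is at most
$$q+(1-q)u+\mathrm{FDP}(\mathcal R_0)=\alpha-\alpha_0+\mathrm{FDP}(\mathcal R_0).$$
Taking expectations proves the first claim. The pilot of Algorithm 1 is BH at level $\alpha_0/C_n$, so its FDR is at most $\alpha_0$ by Lemma D.1. ∎

### B.2. Proof of Theorem 4.2

Fix $k\le n_1$ and let $M=|\{i\in\mathcal N_1:p_i>\tau_k\}|$.

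- If $M\le n_1-k$, then $N(\tau_k)\ge k$. Every p-value at most $\tau_k$ is rejected, so $\mathrm{FPR}\le M/n_1$.
- Otherwise, $\mathrm{FPR}\le1\le M/(n_1-k+1)$.

In both cases $\mathrm{FPR}\le M/(n_1-k+1)$. Since $\mathbb EM=n_1H(\tau_k)$, the bound follows.

For equality, let $U,U'$ be uniform on $(0,1)$ and let $\sigma:\mathcal N_1\to[n_1]$ be a uniform bijection, all independent. Set every ID p-value equal to $U$. For $i\in\mathcal N_1$, put
$$W_i=\begin{cases}1-B(\sigma(i)-U')/n_1,&U>1-B,\\ (1-B)U',&U\le1-B,\end{cases}\qquad p_i=\inf\{t:1-H(t)\ge W_i\}.$$
Each $W_i$ is uniform, so $p_i$ has survival function $H$.

Suppose that $U>1-B$. Then all ID p-values exceed $\alpha\ge\tau_n$. For $k\le n_1$, every $i$ with $\sigma(i)\le n_1-k+1$ has $1-W_i<H(\tau_k)$, and hence $p_i>\tau_k$. Thus $N(\tau_k)<k$ for all $k\in[n]$, and nothing is rejected. This event has probability $B$, so $\mathbb E[\mathrm{FPR}]\ge B$. ∎

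### B.3. Proof of Corollary 4.3

We use the following lemma, proved in Appendix C.1.

**Lemma B.1.** *Assume regular noise, and let $t=n^{-x+o(1)}$ with $0<x<r$. Then*
$$\Psi^{-1}(t)\sim(\lambda x\log n)^{1/\lambda},\qquad h(t)=n^{-D(x)+o(1)},\qquad -\frac{th'(t)}{h(t)}\to\kappa(x).$$
*Moreover, $h(yt)/h(t)\to y^{-\kappa(x)}$ uniformly for $y$ in compact subsets of $(0,\infty)$.*

**Part (1).** Take $k=\lceil n_1/2\rceil$ in Theorem 4.2. Since $\tau_k\ge t:=n^{-b_n}/(2c)$, we get $\mathbb E[\mathrm{FPR}]\le2h(t)$. Let $z=(\lambda\log(A/t))^{1/\lambda}$, so that $\Psi(z)\le t$. With $\eta=\log(2cA)/\log n$,
$$h(t)\le\mathbb P(\mu+\xi<z)\le Ae^{-(\mu-z)_+^\lambda/\lambda}=An^{-D(b_n+\eta)}.$$
Convexity gives $D(b_n+\eta)\ge D(b_n)-\kappa(b_n)\eta$, which proves the bound.

**Part (2).** Fix a small $\eta>0$. By Lemma B.1, uniformly for $y=k/n_1\in[\eta,1-\eta]$, the $k$-th term in $B$ equals
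$$(1+o(1))\frac{h_n}{(1-\alpha)^\kappa\, y^\kappa(1-y)}.$$
Terms with $y<\eta$ are at least $h(\eta t_n)\sim\eta^{-\kappa}h_n$. Terms with $y>1-\eta$ are at least $h_n/(\eta+1/n_1)$. For small $\eta$, neither group contains the minimum.

The maximum of $y^\kappa(1-y)$ is $\kappa^\kappa/(1+\kappa)^{1+\kappa}$, which gives the stated value of $B$. Since $B\to0$, the equality case of Theorem 4.2 applies. ∎

### B.4. Proof of Theorem 4.4

Throughout, $\varepsilon>0$ is small and fixed, and $n$ is large. Constants in $O(\varepsilon)$ depend on neither. We let $n\to\infty$ first and then $\varepsilon\to0$.

Fix $i_0\in\mathcal N_1$. Our procedures treat the examples symmetrically, so $\mathbb E[\mathrm{FPR}]=\mathbb P(i_0\notin\mathcal R)$ for them. Put
$$s_n=\frac{\alpha\pi}{4\log^2n},\qquad N_0(t)=|\{i\in\mathcal N_0:P_i\le t\}|.$$
The next two lemmas are proved in Appendices C.2 and C.3.

**Lemma B.2.** *Assume (R) and independence. There is an event $G$, independent of $T_{i_0}$, with $\mathbb P(G^c)=O(n^{-C})$ for every $C$, on which the following hold.*

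- *(G1) $|N_0(t)-nt|\le\varepsilon nt$ for all $t\in[s_n/2,1]$.*
- *(G2) At least $(1-\varepsilon)n_1$ OOD examples satisfy both $|T_i-\mu|\le\varepsilon\mu$ and $P_i\le s_n/2$.*
- *(G3) If $\zeta<D(b)$, at least $(1-\varepsilon\alpha)n_1$ OOD examples satisfy $P_i\le s_n/2$.*
- *(G4) If the p-values are as in Theorem 4.4, then for all $i\in[n]$ and $t\in[s_n,1]$,*
$$P_i\le(1-\varepsilon)t\ \Longrightarrow\ p_i\le t\ \Longrightarrow\ P_i\le(1+\varepsilon)t.$$

*When (G4) is not required, $G$ can also be taken independent of the calibrated set.*

**Lemma B.3.** *Let $w(y)=y/(1-\alpha+\alpha y)$. For every $y>0$,*
$$y^{-\kappa}\ge\begin{cases}1-\kappa\,\dfrac{w(y)-1}{1-\alpha},&\alpha\le\kappa,\\[8pt] \Theta(\alpha,\kappa)\,\dfrac{1-\alpha w(y)}{1-\alpha},&\alpha>\kappa.\end{cases}$$

On $G$, whatever the value of $T_{i_0}$, properties (G1), (G2) and (G4) give
$$(1-\varepsilon)n_1+(1-\varepsilon)^2nt\le N(t)\le n_1+(1+\varepsilon)^2nt,\qquad t\in[s_n,1].\tag{2}$$

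**Part (1).** Work on $G$. If $R\ge n_1/2$, then (2) gives
$$R\le N(\alpha R/n)\le n_1+(1+\varepsilon)^2\alpha R.$$
Hence $R\le C_1n_1$ in all cases, for a large constant $C_1$.

Let $c<\infty$. Uniformly for $n_1/2\le k\le C_1n_1$, we have $n\tau_k\sim\alpha k/c$ and $\tau_k\ge s_n$. By (2),
$$N(\tau_k)=(1+O(\varepsilon))(n_1+\alpha k/c).$$
Comparing this with $k$ gives
$$R=(1+O(\varepsilon))\frac{n_1}{1-\alpha/c},\qquad \tau_R=(1+O(\varepsilon))\,t',\qquad t':=\frac{\alpha\pi}{c-\alpha}.$$
Now use (G4) and the independence of $G$ and $T_{i_0}$. For a constant $C$,
$$\mathbb P(G)\,h((1+C\varepsilon)t')\le\mathbb P(i_0\notin\mathcal R)\le h((1-C\varepsilon)t')+\mathbb P(G^c).$$
Since $t'/t_n=(1-\alpha)/(c-\alpha)$, Lemma B.1 gives the claim.

Let $c=\infty$. On $G$, the bound $R\le C_1n_1$ forces every rejected p-value to be $o(t_n)$, and so at most $\varepsilon t_n$. By (G4),
$$\mathbb E[\mathrm{FPR}]\ge\mathbb P(G)\,h(2\varepsilon t_n)\sim(2\varepsilon)^{-\kappa}h_n.$$
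As $\varepsilon$ is arbitrary, the ratio to $h_n$ diverges.

**Part (2).** The calibrated set is independent of the test set, so we may regard it as part of the rule's randomization.

*Step 1: remove one OOD example.* Let $\mathbb E'$ refer to the model whose OOD set $S$ is uniform of size $n_1-1$. Put $n'=n-n_1+1$ and $L(x)=g(x-\mu)/g(x)$. By log-concavity, $L$ is nondecreasing.

Choose $i$ uniformly outside $S$. Then $S\cup\{i\}$ is a uniform set of size $n_1$, and $i$ is a uniform element of it. Making example $i$ OOD multiplies the density of the data by $L(T_i)$. Therefore
$$\mathbb E[\mathrm{FPR}]=\mathbb E'Z,\qquad Z=\frac1{n'}\sum_{i\notin S}L(T_i)\mathbf 1\{i\notin\mathcal R\}.$$
We work under $\mathbb E'$ from now on. Let $V=|\mathcal R\setminus S|$ and $X=V/(n't_n)$.

*Step 2: bound $Z$ in terms of $X$.* Fix $x>0$, and put $t=xt_n$ and $\ell=L(\Psi^{-1}(t))=-h'(t)$. For every rejection set,
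$$Z\ge\bar L-\frac{\ell V}{n'},\qquad \bar L=\frac1{n'}\sum_{i\notin S}\min\{L(T_i),\ell\}.$$
Since $L$ is monotone, $\mathbb E'\bar L=h(t)+\ell t$. Lemma B.1 gives $\ell t=O(h(t))$. As $n't\to\infty$,
$$\mathrm{Var}(\bar L)\le\frac{\ell\,(h(t)+\ell t)}{n'}=O\Big(\frac{h(t)^2}{n't}\Big)=o(h_n^2).$$
If $X\le x$, then $\ell V/n'\le\ell t$. By Chebyshev's inequality and Lemma B.1, with probability tending to one,
$$X\le x\ \Longrightarrow\ Z/h_n\ge x^{-\kappa}-\varepsilon.$$

Apply this simultaneously to the finitely many points $x=\varepsilon(1+\varepsilon)^l\le2/\varepsilon$, where $l=0,1,\dots$. Put $Y=X+\varepsilon$. If $X\le1/\varepsilon$, one of these points lies in $[X,(1+\varepsilon)Y]$. If $X>1/\varepsilon$, then $Y^{-\kappa}<\varepsilon^\kappa$ and $Z\ge0$. So, with probability tending to one,
$$Z/h_n\ge(1+\varepsilon)^{-\kappa}Y^{-\kappa}-\varepsilon-\varepsilon^\kappa.$$
The right side is at most $\varepsilon^{-\kappa}$, and $Z\ge0$ always. Hence
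$$\mathbb E'Z/h_n\ge(1+\varepsilon)^{-\kappa}\,\mathbb E'Y^{-\kappa}-\varepsilon-\varepsilon^\kappa-o(1).\tag{3}$$

*Step 3: use the FDR constraint.* Since $V/n_1=(n'/n)\,\alpha X/(1-\alpha)$ and $n'\le n$,
$$\mathrm{FDP}\ge\frac V{V+n_1}\ge\frac{n'}n\,\alpha\,w(X).$$
Thus $\mathbb E'w(X)\le n/n'=1+o(1)$. Because $w'\le1/(1-\alpha)$, we get $\mathbb E'w(Y)\le1+O(\varepsilon)$.

Both bounds in Lemma B.3 are decreasing affine functions of $w$, with bounded slope and value $\Theta$ at $w=1$. Therefore $\mathbb E'Y^{-\kappa}\ge\Theta-O(\varepsilon)$. Substituting into (3) proves part (2).

**Part (3).** Work on $G$, and put $u_*=\min\{\alpha,\kappa\}$.

*Step 1: the pilot estimates $n_1$.* The pilot is BH at level $a=\alpha_0/C_n$. We have $a=o(\alpha)$ and $a\ge\alpha/(2\log^2n)$, so $ak/n\ge s_n$ whenever $k\ge n_1/2$. Properties (G3) and (G4) give $K\ge(1-\varepsilon\alpha)n_1$. By (2), $K\le n_1+(1+\varepsilon)^2aK$. Hence
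$$K=(1+O(\varepsilon\alpha))\,n_1.\tag{4}$$

*Step 2: the choice of $u$.* By (G2), at least $(1-\varepsilon)n_1$ statistics are at least $(1-\varepsilon)\mu$. At most $\varepsilon n_1+N_0(s_n/2)\le2\varepsilon n_1$ statistics exceed $(1+\varepsilon)\mu$. Hence $|z_0-\mu|\le\varepsilon\mu$.

By (G1) and (G2), the number of $P_i\le t$ is $(1+O(\varepsilon))(n_1+nt)$ for $t\ge s_n/2$. Together with (4), this gives
$$\Psi(z_1)\in[\pi/2,2\pi],\qquad \Psi(z_2)\in[\sqrt\pi/2,2\sqrt\pi].$$
By Lemma B.1, $z_1\sim(\lambda\beta\log n)^{1/\lambda}$ and $z_1/z_2\to2^{1/\lambda}$, uniformly on $G$. Therefore $\hat\lambda\to\lambda$ and $\hat\kappa=\kappa(\beta)+O(\varepsilon)$.

If $\zeta=0$, then $\kappa(\beta)=\kappa$. If $\zeta>0$, then $\alpha\to0$, so eventually $u=\alpha-\alpha_0$ and $u_*=\alpha$. In both cases, $u=(1+O(\varepsilon))u_*$.

*Step 3: the FPR.* Put $t_*=\pi u_*/(1-u_*)$. Since $\alpha=O(u_*)$ and $\alpha n_1\to\infty$, equation (4) gives
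$$|\mathcal R_1|=n_1+(1+O(\varepsilon))\,nt_*.$$
The p-values are nonincreasing in the statistics, so $\mathcal R_1$ consists of the $|\mathcal R_1|$ largest statistics. By (G1), for a large constant $C$, at most $|\mathcal R_1|$ examples have $P_i\le(1-C\varepsilon)t_*$. All of them therefore lie in $\mathcal R_1$.

Given the data, the algorithm outputs $\mathcal R_1$ with probability $(1-\alpha+\alpha_0)/(1-u)$. Otherwise it misses nothing. Hence
$$\begin{aligned}\mathbb E[\mathrm{FPR}]&\le\mathbb P(G^c)+(1+O(\varepsilon))\frac{1-\alpha}{1-u_*}\,h((1-C\varepsilon)t_*)\\ &=(1+O(\varepsilon))\,\frac{1-\alpha}{1-u_*}\Big(\frac{\alpha(1-u_*)}{u_*(1-\alpha)}\Big)^\kappa h_n\\ &=(1+O(\varepsilon))\,\Theta(\alpha,\kappa)\,h_n.\end{aligned}$$
The matching lower bound follows from Theorem 3.2 and part (2). For the deterministic version, Steps 1 and 3 apply with $u_*=\alpha$, and the factor in the second line equals $1$. ∎

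### B.5. Proof of Corollary 4.5

A maximum over OOD sets is at least their average, so Theorem 4.4(2) gives the lower bound. If $\zeta=0$, Algorithm 1 attains it. If $\zeta>0$, then $\Theta=1$ eventually, and BH attains it by Theorem 4.4(1) and Lemma D.1.

For fixed $\alpha$, BH has $\mathbb E[\mathrm{FPR}]\sim h_n$. It is therefore optimal exactly when $\alpha\le\kappa(\beta)$, which rearranges to the stated condition. ∎

### B.6. Proof of Theorem 4.6

Let $U_{(1)}<\dots<U_{(m)}$ be the order statistics of the independent uniforms $\Psi(T_l^{cal})$, and put $U_{(m+1)}=1$. Almost surely,
$$p_i\le l/(m+1)\iff P_i<U_{(l)}.$$
Note that $m=n^{\beta+o(1)}$ and $ms_n\to0$. We use the event $G$ without (G4).

**Part (1), upper bound.** Choose $\eta>0$ with $(1-\eta)\nu>j$, and let $k=\lceil(1-\eta)n_1\rceil$. Then $\tau_k\ge j/(m+1)$ for large $n$. Theorem 4.2 gives $\mathbb E[\mathrm{FPR}]\le\eta^{-1}\mathbb E\,h(U_{(j)})$.

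Take a partition $\beta=x_0<\dots<x_d=r$ of mesh $\Delta$. Since $\mathbb P(U_{(j)}\le t)\le(mt)^j$,
$$\mathbb E\,h(U_{(j)})\le h(n^{-\beta})+\sum_{l<d}(mn^{-x_l})^j\,h(n^{-x_{l+1}})+(mn^{-r})^j\le n^{-D_j+j\Delta+o(1)}.$$
The last step uses Lemma B.1, and $h\le1$ at $x_d=r$. Now let $\Delta\to0$.

**Part (1), lower bound.** Fix $x\in(\beta,r)$. Take $\varepsilon$ small enough that $\alpha(1+\varepsilon)^2<1$, and put $\gamma=(j+1-\nu)/2$. For an integer $l_0>j$, define
$$E_1=\{U_{(j)}\le n^{-x}\},\qquad E_2=\Big\{U_{(l_0)}\le\frac\gamma{m+1}\Big\},$$
$$E_3=\Big\{U_{(l)}\le\frac{(1+\varepsilon)l}{m+1}\ \text{ for all } l_0\le l\le m+1\Big\}.$$
By Lemma D.2, the $l$-th condition in $E_3$ fails with probability at most $2e^{-c_\varepsilon l}$, for some $c_\varepsilon>0$. Fix $l_0$ so large that $\mathbb P(E_3)\ge1/2$ and that $\nu+1+\alpha(1+\varepsilon)^2l<l$ for all $l\ge l_0$.

We have $\mathbb P(E_2)\to\mathbb P(\mathrm{Poisson}(\gamma)\ge l_0)>0$, and
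$$\mathbb P(E_1)\ge\binom mj n^{-jx}(1-n^{-x})^m=n^{-j(x-\beta)+o(1)}.$$
All three events are decreasing in the independent uniforms. By Lemma D.3, their intersection $E$ has probability at least $n^{-j(x-\beta)+o(1)}$.

Work on $E\cap G$, and suppose that the largest rejected p-value is $l/(m+1)$. By (G1), $R\le n_1+(1+\varepsilon)n(U_{(l)}+s_n)$. Since $l/(m+1)\le\alpha R/n$,
$$l\le\nu+o(1)+\alpha(1+\varepsilon)(m+1)U_{(l)}.$$
For $j<l\le l_0$, the right side is below $j+1$ by $E_2$. For $l>l_0$, it is below $l$ by $E_3$. Hence $l\le j$.

So on $E\cap G$, example $i_0$ is missed whenever $P_{i_0}>n^{-x}$. By independence,
$$\mathbb E[\mathrm{FPR}]\ge\mathbb P(E)\,\mathbb P(G)\,h(n^{-x})\ge n^{-D(x)-j(x-\beta)+o(1)}.$$
Optimizing over $x$ gives the lower bound. It extends to every g-BH procedure, since these reject subsets of the BH set.

Finally, $D(x)+j(x-\beta)$ is strictly convex on $[\beta,r]$, with derivative $j-\kappa(x)$. If $j\ge\kappa$, its minimizer is $\beta$. Otherwise the minimizer is $r(1+j^{1/(\lambda-1)})^{-\lambda}>\beta$, and substitution gives the stated value.

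**Part (2).** FDR control follows from Lemma D.1 and Theorem 3.2.

Since $\lambda>1$, we have $D(\beta)<r-\beta$. Choose $x\in(\beta+D(\beta),r)$. Then
$$\mathbb P(U_{(1)}\le n^{-x})\le mn^{-x}=o(h_n).$$
Take $\varepsilon$ so small that
$$r(1-\varepsilon)^\lambda>x,\qquad (1-\varepsilon)\alpha_0\nu>\alpha,\qquad \frac{1-\varepsilon}{1-u}>1+\frac u2.$$

Work on $G\cap\{U_{(1)}>n^{-x}\}$. The examples in (G2) have $P_i\le n^{-x}$, so their p-values equal $1/(m+1)\le\alpha_0(1-\varepsilon)\pi$. Thus $K\ge(1-\varepsilon)n_1$ and $|\mathcal R_1|\ge(1+u/2)n_1$. By (G1), $\mathcal R_1$ contains every example with $P_i\le u\pi/4$. Lemma B.1 now gives
$$\mathbb E[\mathrm{FPR}]\le h(u\pi/4)+o(h_n)=O(h_n).$$
This order is optimal by Corollary 4.5. ∎

## C. Proofs of Lemmas

### C.1. Proof of Lemma B.1

Let $\rho=g/\Psi$. Integrating $\rho(z)\sim z^{\lambda-1}$ gives $-\log\Psi(z)\sim z^\lambda/\lambda$. Hence $z=\Psi^{-1}(t)$ satisfies $z\sim(\lambda x\log n)^{1/\lambda}$. By symmetry, $h(t)=\Psi(\mu-z)=n^{-D(x)+o(1)}$.

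Differentiating gives $-h'(t)=g(\mu-z)/g(z)$. Therefore
$$-\frac{th'(t)}{h(t)}=\frac{\rho(\mu-z)}{\rho(z)}\sim\Big(\frac{\mu-z}z\Big)^{\lambda-1}\to\kappa(x).$$
This holds for every sequence of the form $n^{-x+o(1)}$. It therefore holds uniformly on $[t/C,Ct]$ for each fixed $C$. Integrating with respect to $\log t$ proves the last claim. ∎

### C.2. Proof of Lemma B.2

Put $\eta=\varepsilon/10$. Apply Lemma D.2, with relative error $\eta$, to $N_0(t)$ at the $O(\log n)$ points $t=(1+\eta)^{-l}\in[s_n/4,1]$. Each mean is at least $n^{1-b+o(1)}$. A union bound, monotonicity and $|\mathcal N_0|/n\to1$ give (G1).

For (G2) and (G3), we count only OOD examples other than $i_0$. Each fails (G2) with probability at most $2\Psi(\varepsilon\mu)+h(s_n/2)=o(1)$. When $\zeta<D(b)$, each fails (G3) with probability $h(s_n/2)=n^{-D(b)+o(1)}=o(\alpha)$. By Lemma D.2, the two properties fail with probabilities at most $2^{1-\varepsilon n_1}$ and $2^{1-\varepsilon\alpha n_1}$. Both are small enough, since $\alpha n_1=n^{1-b+o(1)}$.

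Property (G4) is trivial for exact p-values. Empirical p-values have the form $p_i=\varphi(P_i)$, where
$$\varphi(t)=\frac{1+|\{l:\Psi(T_l^{cal})\le t\}|}{m+1}.$$
Since $ms_n/\log n\to\infty$, the same grid argument gives $|\varphi(t)-t|\le\varepsilon t/2$ on $[s_n/2,1]$, with the required probability. This and the monotonicity of $\varphi$ imply (G4).

None of these events involves $T_{i_0}$, and only the last involves the calibrated set. ∎

### C.3. Proof of Lemma B.3

Let $\alpha\le\kappa$. Put $s=y-1>-1$ and $\theta=\min\{\kappa,1\}\ge\alpha$. Then
$$\frac{w(y)-1}{1-\alpha}=\frac s{1+\alpha s}\ge\frac s{1+\theta s}.$$
It suffices to show that $y^{-\kappa}\ge1-\kappa s/(1+\theta s)$. For $\kappa\le1$, this reads $(1+s)^\kappa\le1+\kappa s$. For $\kappa>1$, it reads $(1/y)^\kappa\ge1+\kappa(1/y-1)$. Both are Bernoulli's inequality.

Let $\alpha>\kappa$. The weighted arithmetic–geometric mean inequality gives
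$$1-\alpha+\alpha y=(1-\kappa)\frac{1-\alpha}{1-\kappa}+\kappa\frac{\alpha y}\kappa\ge\Theta(\alpha,\kappa)\,y^\kappa.$$
The claim follows because $(1-\alpha w(y))/(1-\alpha)=1/(1-\alpha+\alpha y)$. ∎

## D. Some Known Results

**Lemma D.1.** *BH at level $a$ has FDR at most $aC_n$ for valid p-values with any dependence (Benjamini & Yekutieli, 2001; Blanchard & Roquain, 2008). For independent continuous statistics, its FDR is at most $a$, both with exact p-values (Benjamini & Hochberg, 1995) and with empirical p-values (Bates et al., 2023; Mary & Roquain, 2022, Theorem 3.1).*

**Lemma D.2** (Chernoff bounds). *Let $X$ be binomial with mean $M$. For $0<\eta\le1$, we have $\mathbb P(|X-M|\ge\eta M)\le2e^{-\eta^2M/3}$. For $y\ge6M$, we have $\mathbb P(X\ge y)\le2^{-y}$.*

**Lemma D.3** (Harris, 1960). *If $E_1,\dots,E_d$ are coordinatewise decreasing events in a family of independent real random variables, then $\mathbb P(\bigcap_lE_l)\ge\prod_l\mathbb P(E_l)$.*
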